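\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Robust Scatter Estimation with Linear Structure: Existence, Sample Complexity, and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of the shape of a centered elliptical distribution on $\R^K$ whose scatter matrix lies in a known linear space. We show that for every such structure one number $\tau$, read off from the null spaces of its positive semidefinite members, governs both existence and accuracy. The number of samples at which the structured Tyler's estimator exists with probability one lies between $\lceil\tau\rceil$ and $2\lceil\tau\rceil-1$. The number of samples that the best estimator needs, in the worst case over the structure, to reach a relative error $\epsilon\le1/100$ in all directions is $\lceil\tau/\epsilon^2\rceil$ up to a factor $O(\log K)$. The factor is an absolute constant when $\tau$ and $\epsilon^{-2}$ are both at least $\log^3(eK)$. No assumption on moments or on the condition number is made. The upper bounds are attained by estimators that we derive from Tyler's equation. We also give a sufficient condition for existence under shrinkage, and a polynomial-time iteration that uses $\lceil\tau\rceil(\epsilon^{-2}+\log\kappa)$ samples up to a factor $O(\log^2K)$, where $\kappa$ bounds the condition number relative to the initial guess.
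\end{abstract}

\section{Introduction}

Tyler's estimator \cite{tyler} recovers the shape of an elliptical distribution without knowledge of its tails, but it needs the number of samples $N$ to exceed the dimension $K$. There are two standard ways around this requirement. One is shrinkage towards a target \cite{wiesel,pascal}. The other is to impose a structure, most often a linear one such as Toeplitz, banded, or invariant under a group.

For shrinkage with weight $\alpha_0>0$, Sun, Babu, and Palomar \cite{sbp14} proved that the estimator exists for samples in general position exactly when $N>K/(1+\alpha_0)$. They also proposed an algorithm for structure constraints, found in simulations that a Toeplitz constraint gave a smaller error than shrinkage, and left the combination of the two open. Their work raises two questions. Which number replaces $K$ when a structure is imposed? And does that number, which only says when a loss function has a minimizer, say anything about the number of samples needed for an accurate estimate?

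The first question has been studied for geodesically convex constraints \cite{stw,yityler}. Linear structures are in general not geodesically convex. Algorithms \cite{sbp16} and convex relaxations \cite{coca} are available for them, but Yi and Tyler \cite{yityler} note that well-posedness was left unresolved. For the Gaussian likelihood, Fuhrmann and Miller \cite{fm} observed that existence fails when a singular member of the structure contains the data in its range. Exact Gaussian thresholds are known for zero patterns \cite{drton} and for generic linear constraints on the inverse covariance \cite{bgt}. For general linear covariance models, \cite{zur} gives existence when $N\ge K$.

On the second question, without structure Tyler's estimator reaches relative error $\epsilon$ from about $K/\epsilon^2$ samples \cite{franks,lau}. The proofs use the theory of operator and frame scaling, which has no counterpart for a general linear structure. Bounds for particular structures, such as \cite{eldar} for Toeplitz matrices, usually compare the error with the largest eigenvalue. They do not control the inverse of an ill-conditioned matrix, which is what beamforming and minimum variance portfolios use.

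In this paper we answer both questions for all linear structures, the first within a factor of two and the second within a logarithm. We attach a number $\tau$ to the structure and prove that the existence threshold $N_0$ of Tyler's estimator satisfies $\lceil\tau\rceil\le N_0\le2\lceil\tau\rceil-1$. Our main result is that $\tau$ also determines the minimax sample complexity. In particular, whenever $N_0\ge2$ and $\epsilon\le1/100$, the number $N(\epsilon)$ of samples needed for relative error $\epsilon$ obeys
\[
c\,\frac{N_0}{\epsilon^2}\le N(\epsilon)\le C\,\frac{N_0\log K}{\epsilon^2}
\]
with absolute constants $c,C$. The logarithm disappears when $\tau$ and $\epsilon^{-2}$ are at least $\log^3(eK)$. Thus a purely qualitative existence statement yields a nearly optimal error bound, however ill-conditioned the scatter matrix is.

Our upper bounds concern two estimators built from Tyler's equation, not the minimizer of Tyler's loss, whose uniqueness and accuracy we do not address. The first needs no information on the condition number, but we do not know how to compute it in polynomial time. The second runs in polynomial time and pays a logarithm of the condition number. Its analysis rests on a matrix inequality, Theorem \ref{thm:var}, whose proof adapts an argument of Ball and Prodromou \cite{bp} about sections of the cube.

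Section II states the model. Section III treats existence and sample complexity, and Section IV gives the algorithm. Section V computes $\tau$ for several structures, and Section VI concludes.

\subsection*{Notation}

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_K$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\Sigma^+$ for the pseudoinverse, and $P_U$ for the orthogonal projector onto a subspace $U$. The letters $c,C$, with or without subscripts, are positive absolute constants. Those without subscripts may change from line to line. Throughout, $\ell=\log(eK)$.

\section{Robust Estimation under a Linear Structure}

A \emph{linear structure} is a linear space $\cL$ of real symmetric $K\times K$ matrices that contains a positive definite matrix and has dimension at least two. Its positive definite members form the cone $\cL_{++}$. We observe
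\begin{equation}
x_i=\rho_i\Sigma_0^{1/2}g_i,\qquad i=1,\dots,N,\label{eq:model}
\end{equation}
where $\Sigma_0\in\cL_{++}$, the $g_i$ are independent standard Gaussian vectors, and the $\rho_i$ are arbitrary positive random variables that may depend on the $g_i$. This covers every centered elliptical distribution without an atom at the origin. Our estimators use only the directions of the samples, so in analyzing them we take $\rho_i=1$.

For a target $T\succ0$ and $\alpha_0\ge0$, the loss function of \cite{wiesel} is
\begin{equation}
L(\Sigma)=(1+\alpha_0)\log\det\Sigma+\frac KN\sum_{i=1}^N\log\left(x_i^T\Sigma^{-1}x_i\right)+\alpha_0K\log\Tr\left(\Sigma^{-1}T\right).\label{eq:loss}
\end{equation}
The Kullback-Leibler penalized loss of \cite{sbp14} has $\alpha_0\Tr(\Sigma^{-1}T)$ as its last term. Minimizing it over the scale of $\Sigma$ gives (\ref{eq:loss}) up to a constant, so on the cone $\cL_{++}$ one loss has a minimizer if and only if the other does. A minimizer for $\alpha_0=0$ is called a structured Tyler's estimator. Let $N_0$ be the smallest $N$ for which it exists with probability one for every $\Sigma_0\in\cL_{++}$.

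We measure the error by Hilbert's projective distance
\[
d(\Sigma,\Sigma')=\max_{v\ne0}\log\frac{v^T\Sigma v}{v^T\Sigma'v}-\min_{v\ne0}\log\frac{v^T\Sigma v}{v^T\Sigma'v},
\]
which satisfies the triangle inequality. Thus $d(\hat\Sigma,\Sigma_0)\le\epsilon$ means that a multiple of $\hat\Sigma$ lies between $\Sigma_0$ and $e^\epsilon\Sigma_0$. Let $N(\epsilon)$ be the smallest $N$ for which some estimator achieves this with probability at least $3/4$ under every model (\ref{eq:model}).

The problem is unchanged when $x_i$, $T$, and $\cL$ are replaced by $Bx_i$, $BTB^T$, and $B\cL B^T$ with $B$ invertible. We may therefore turn any chosen member of $\cL_{++}$ into the identity, and in all proofs we assume $I\in\cL$.

\section{Existence and Sample Complexity}

Without structure, existence is decided by a condition on all subspaces \cite{kent,sbp14}. Under a structure we single out the following ones.

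\begin{defn}
A \emph{kernel} of $\cL$ is a nonzero subspace that is the null space of a positive semidefinite member of $\cL$. For any subspace $U$, let $\cL_U=\{A\in\cL:AP_U=0\}$ and let $p(U)=\dim\{AP_U:A\in\cL\}$ be its codimension in $\cL$. Define
\[
\tau=\max_{U\text{ a kernel}}\frac{p(U)}{\dim U},\qquad\nu=\lceil\tau\rceil.
\]
\end{defn}

Intuitively, if $\Sigma_0$ is nearly singular on $U$, then $p(U)$ parameters control its behavior there, while each sample supplies $\dim U$ numbers about them. The value of $\tau$ is invariant under the change of coordinates above. Since $1\le p(U)\le K\dim U$, we have $1/K\le\tau\le K$, and $\tau\dim U\ge1$ for every kernel. We often use the fact that, when $I\in\cL$, the eigenspaces of the largest and of the smallest eigenvalue of any $H\in\cL$ are kernels.

\begin{thm}\label{thm:main}
For every linear structure and every $0<\epsilon\le1/100$:

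(i) $\nu\le N_0\le2\nu-1$;

(ii) $c\tau/\epsilon^2\le N(\epsilon)\le\lceil C\tau\ell/\epsilon^2\rceil$;

(iii) $N(\epsilon)\le C(\tau+\ell^3)/\epsilon^2+C\tau\ell^3$.
\end{thm}
\begin{IEEEproof}
Part (i) follows from Theorem \ref{thm:exist}, and part (ii) from Theorems \ref{thm:lower} and \ref{thm:upper}. Part (iii) is proved at the end of Section IV.
\end{IEEEproof}

\begin{cor}
Let $0<\epsilon\le1/100$. If $N_0\ge2$, then $cN_0/\epsilon^2\le N(\epsilon)\le CN_0\ell/\epsilon^2$. If $\tau\ge\ell^3$ and $\epsilon^{-2}\ge\ell^3$, then $N(\epsilon)$ is within an absolute constant factor of both $\tau/\epsilon^2$ and $N_0/\epsilon^2$.
\end{cor}
\begin{IEEEproof}
In both cases $\tau>1$, so part (i) gives $N_0/4\le\tau\le N_0$. Now apply parts (ii) and (iii).
\end{IEEEproof}

\begin{rem}
Some dependence on $K$ is unavoidable. Diagonal matrices have $\tau=1$, yet Fano's inequality applied to the $K$ matrices $I+3\epsilon e_je_j^T$ shows that $N(\epsilon)\ge c\epsilon^{-2}\log K$ for large $K$.
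\end{rem}

We need to know that the maximum defining $\tau$ is attained on an open set.

\begin{lem}\label{lem:regular}
Let $I\in\cL$. There are an integer $r<K$ and a nonempty open set $\Omega\subseteq\cL$ such that, for every $H\in\Omega$, the eigenspace $U$ of $\lambda_K(H)$ has $\dim U=r$ and $p(U)=\tau r$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Existence with and without Shrinkage}

As in \cite{kent,sbp14}, we prove existence by showing that the loss grows at the boundary. Nonexistence comes from the mechanism of \cite{fm}.

\begin{thm}\label{thm:exist}
Under model (\ref{eq:model}):

(i) if $(1+\alpha_0)N>\nu-1+\min\{N,\nu-1\}$, then with probability one $L$ attains its minimum on $\cL_{++}$;

(ii) if $\alpha_0=0$ and $N<\tau$, then with positive probability $L$ is unbounded below on $\cL_{++}$.
\end{thm}
\begin{IEEEproof}
(i) Let $\mathcal B$ be the set of $X\in\R^{K\times\nu}$ with $P_UX=0$ for some kernel $U$. We first show that its closure has measure zero. The positive semidefinite $\Sigma\in\cL$ with null space of dimension $r$ form a semialgebraic set, hence a finite union of smooth manifolds \cite{bcr}. On each of them the projector $P$ onto $U=\ker\Sigma$ is smooth. Differentiating $\Sigma P=0$ gives $\dot\Sigma P=-\Sigma\dot P$. Hence $P\dot\Sigma P=0$. Also $\dot\Sigma P=0$ forces $\dot P=0$, because $\dot P$ is symmetric and $P\dot PP=0$. Since $I\in\cL$, the matrices $AP$ with $A\in\cL$ and $PAP=0$ form a space of dimension at most $p(U)-1\le\nu r-1$. So the differential of $(\Sigma,Y)\mapsto(I-P)Y$, $Y\in\R^{K\times\nu}$, has rank at most $\nu r-1+\nu(K-r)<\nu K$. By Sard's theorem $\mathcal B$ has measure zero. As $\mathcal B$ is semialgebraic, so does its closure.

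Suppose $\Sigma\in\cL$ and $\Sigma\succeq XX^T$, and let $P$ project onto the eigenspace of $\lambda_K(\Sigma)$. Then $X-PX\in\mathcal B$, and therefore
\begin{equation}
\lambda_K(\Sigma)\ge\|PX\|^2\ge\operatorname{dist}(X,\mathcal B)^2.\label{eq:dist}
\end{equation}

Next, for $m\ge1$ put $k=\lceil\nu/m\rceil$ and $s_m=\lceil K/k\rceil$. We claim that for almost every $X\in\R^{K\times m}$,
\begin{equation}
\inf\left\{\lambda_{s_m}(\Sigma):\Sigma\in\cL,\ \Sigma\succeq XX^T\right\}>0.\label{eq:sm}
\end{equation}
Otherwise (\ref{eq:sm}) fails on a set of positive measure. We can then pick $X_1,\dots,X_k$ in that set so that the first $\nu$ columns of $[X_1,\dots,X_k]$ lie outside the closure of $\mathcal B$. Choose $\Sigma_j\succeq X_jX_j^T$ in $\cL$ with $\lambda_{s_m}(\Sigma_j)$ arbitrarily small. Since $k(s_m-1)+1\le K$, Weyl's inequality gives $\lambda_K(\sum_j\Sigma_j)\le\sum_j\lambda_{s_m}(\Sigma_j)$, which contradicts (\ref{eq:dist}).

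With probability one, (\ref{eq:sm}) holds for every nonempty subset of the samples. Scale $\Sigma\in\cL_{++}$ so that $\lambda_K=1$, and let $q_1\le\dots\le q_N$ be the ordered values of $x_i^T\Sigma^{-1}x_i$. The $m$ samples with the smallest values satisfy $\sum x_ix_i^T\preceq mq_m\Sigma$. Hence $\log q_m\ge-\log\lambda_{s_m}-\mathrm{const}$, where the constant does not depend on $\Sigma$. Also $\Tr(\Sigma^{-1}T)\ge\lambda_K(T)$. Summation by parts yields
\[
L(\Sigma)\ge\sum_{j=1}^{K-1}\left((1+\alpha_0)j-\frac KNm_j\right)\log\frac{\lambda_j}{\lambda_{j+1}}-\mathrm{const},\qquad m_j=\#\{m\le N:s_m\le j\}.
\]
The sequence $s_m$ is nondecreasing and equals $K$ for $m\ge\nu$, so $m_j\le\min\{N,\nu-1\}$. If $m_j\ge1$, then $j\ge s_{m_j}\ge Km_j/(\nu-1+m_j)$. By the hypothesis every coefficient in the sum is positive. Thus $L\to+\infty$ as $\lambda_1\to\infty$, and the scale-invariant function $L$ attains its minimum.

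(ii) Take $H_0\in\Omega$ from Lemma \ref{lem:regular}, and put $\Sigma=H_0-\lambda_K(H_0)I$, $U=\ker\Sigma$, and $P=P_U$. For $H\in\cL$ near $\Sigma$, the smallest eigenvalue $\lambda(H)$ and its eigenprojector $P(H)$ are smooth. Differentiating $(H-\lambda(H)I)P(H)=0$ twice along $\Sigma+tA$, $A\in\cL$, gives
\[
PAP=\dot\lambda P,\qquad\dot PP=-\Sigma^+AP,\qquad PA\Sigma^+AP=-\tfrac12\ddot\lambda P.
\]
By the first identity, $\mathcal W=\{\Sigma^+AP:A\in\cL\}$ has dimension $p(U)-1$. This is at least $Nr$, since $p(U)=\tau r>Nr$. By the third, $W^T\Sigma W$ is a multiple of $P$ for $W\in\mathcal W$, so every nonzero $W\in\mathcal W$ is injective on $U$.

We claim that for some $X_0\in(U^\perp)^N$ the map $W\mapsto W^TX_0$ sends $\mathcal W$ onto $U^N$. It fails to do so exactly when $X_0$ is orthogonal to $\mathcal WY$ for some $Y\in U^N$ with $\|Y\|_F=1$. By injectivity, $\mathcal WY$ is a subspace of $(U^\perp)^N$ of dimension $p(U)-1\ge Nr$, whereas $Y$ ranges over a sphere of dimension $Nr-1$. The exceptional $X_0$ therefore form a null subset of $(U^\perp)^N$, which proves the claim.

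The map $(H,X)\mapsto PP(H)X\in U^N$ vanishes at $(\Sigma,X_0)$, and its derivative in $H$ there is $A\mapsto-(\Sigma^+AP)^TX_0$, which is onto. By the implicit function theorem, every $X\in\R^{K\times N}$ near $X_0$ satisfies $PP(H)X=0$, and so $P(H)X=0$, for some $H$ near $\Sigma$. The columns of $X$ then lie in the range of the singular matrix $\Sigma_*=H-\lambda(H)I\succeq0$. Along $\Sigma_*+tI$ with $t\downarrow0$, the quadratic forms in (\ref{eq:loss}) stay bounded and the log-determinant tends to $-\infty$. The data fall in this neighborhood of $X_0$ with positive probability.
\end{IEEEproof}

\subsection{Limits on Accuracy}

The lower bounds come from scatter matrices close to a singular one. The next lemma describes the structure near such a matrix.

\begin{lem}\label{lem:limit}
Let $I\in\cL$, let $U=\ker\Sigma$ be a kernel with $0\preceq\Sigma\in\cL$, and put $P=P_U$ and $\Sigma_t=\Sigma+tI$. There are subspaces $\cM_t\subseteq\Sigma_t^{-1/2}\cL\Sigma_t^{-1/2}$ of dimension $p(U)$ that converge, as $t\downarrow0$, to a space $\cM_0$ whose members satisfy $(I-P)H(I-P)=0$.
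\end{lem}
\begin{IEEEproof}
Choose $A_1,\dots,A_{p(U)}\in\cL$ with $A_jP$ linearly independent, in such a way that the $PA_jP$ are linearly independent for $j\le k$ and zero for $j>k$. Then $t\Sigma_t^{-1/2}A_j\Sigma_t^{-1/2}\to PA_jP$ for $j\le k$, and
\[
\sqrt t\,\Sigma_t^{-1/2}A_j\Sigma_t^{-1/2}\to(\Sigma^+)^{1/2}A_jP+PA_j(\Sigma^+)^{1/2}
\]
for $j>k$. The limits are linearly independent, so the spans converge.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
For every estimator $\hat\Sigma$ there is $\Sigma_0\in\cL_{++}$ such that, for $N$ samples from $\mathcal N(0,\Sigma_0)$, with probability at least $1/3$,
\[
d(\hat\Sigma,\Sigma_0)\ge\tfrac1{64}\min\left\{1,\sqrt{\tau/N}\right\}.
\]
\end{thm}
\begin{IEEEproof}
Take a kernel $U$ of dimension $r<K$ with $p=p(U)=\tau r$, and a unit vector $w\perp U$. Members of $\cM_0$ have rank at most $2r$ and satisfy $w^THw=0$. Fix $t$ so small that all $H\in\cM_t$ satisfy $\|H\|_F^2\le3r\|H\|^2$ and $|w^THw|\le\|H\|/12$, and change coordinates by $\Sigma_t^{-1/2}$.

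Let $\eta=\frac12\min\{1,\sqrt{\tau/N}\}$. By a volume comparison, the ball $\|H\|\le\eta$ of $\cM_t$ contains $8^p$ points at mutual spectral distance at least $\eta/8$. For two of them, $H$ and $H'$, evaluate the log-ratio in the definition of $d$ at $w$ and at a unit vector $v$ with $|v^T(H-H')v|=\|H-H'\|$. All the quadratic forms lie in $[\frac12,\frac32]$, so
\[
d(I+H,I+H')\ge\left(\tfrac23-\tfrac2{12}\right)\|H-H'\|\ge\eta/16.
\]
The Kullback-Leibler divergence of $N$ samples from $\mathcal N(0,I+H)$ relative to $\mathcal N(0,I)$ is at most $\frac N2\|H\|_F^2\le\frac38p\le p\log2$. By Fano's inequality, any rule for identifying $H$ errs, for some $H$, with probability at least $1-(p+1)/(3p)\ge1/3$. Choosing the point nearest to $\hat\Sigma$ errs only if $d(\hat\Sigma,I+H)\ge\eta/32$.
\end{IEEEproof}

The number $\tau$ also describes the Cram\'er-Rao bound, with no logarithm. For $\Sigma\in\cL_{++}$ let $\{E_j\}$ be a Frobenius-orthonormal basis of $\Sigma^{-1/2}\cL\Sigma^{-1/2}$. The matrix $V(\Sigma)=\sum_jE_j^2$ does not depend on the basis. In these coordinates the Gaussian Fisher information is $N/2$ times the identity, so $\frac2NV(\Sigma)$ is the Cram\'er-Rao bound on $\E(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I)^2$ for unbiased $\hat\Sigma\in\cL$.

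\begin{thm}\label{thm:var}
For every linear structure, $\tau/2\le\sup_{\Sigma\in\cL_{++}}\|V(\Sigma)\|\le\tau$.
\end{thm}
\begin{IEEEproof}
For the lower bound, use Lemma \ref{lem:limit} with $p(U)=\tau\dim U$. Every $H\in\cM_0$ has $\|HP\|_F^2\ge\|H\|_F^2/2$, so $\Tr(PV(\Sigma_t))=\sum_j\|E_jP\|_F^2\ge p(U)/2-o(1)$.

For the upper bound take $\Sigma=I$. Following the scheme of \cite{bp}, we prove the following by induction on the dimension of a subspace $\cM\subseteq\cL$: every positive semidefinite quadratic form $q$ on $\cM$ with $q(H)\le\|H\|^2$ has trace at most $\tau$ with respect to the Frobenius inner product. Applied to $\cM=\cL$ and $q(H)=\|Hv\|^2$ with $\|v\|=1$, this gives $v^TV(I)v\le\tau$.

Dimension zero is trivial. Otherwise take an admissible $q$ of maximal trace. If $q$ is degenerate, restrict it to the orthogonal complement of its null space and use the induction hypothesis. So let $q$ be positive definite, and put $\mathcal K=\{H\in\cM:q(H)=\|H\|=1\}$. The convex cone generated by the operators $H\otimes H$, $H\in\mathcal K$, is closed, since $\mathcal K$ is compact and $q=1$ on it. This cone contains the identity of $\cM$. If not, separation gives a form $q'$ of positive trace with $q'\le0$ on $\mathcal K$. Subtracting a small multiple of $q$ makes $q'<0$ on $\mathcal K$. Then $q+tq'$ is admissible for small $t>0$ and has a larger trace, a contradiction. Hence there are $\mu_k\ge0$ and $H_k\in\mathcal K$ with $\mathrm{Id}_{\cM}=\sum_k\mu_kH_k\otimes H_k$, and so
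\begin{equation}
\Tr q=\sum_k\mu_k,\qquad\dim\cM=\sum_k\mu_k\|H_k\|_F^2.\label{eq:john}
\end{equation}
For $H\in\mathcal K$, each of $U_\pm=\ker(I\mp H)$ is a kernel or zero. If $A\in\cM$ annihilates both, then $\|H\pm tA\|\le1$ for small $t$. This gives $2\ge q(H+tA)+q(H-tA)=2+2t^2q(A)$, so $A=0$. Therefore
\[
\dim\cM\le p(U_+)+p(U_-)\le\tau(\dim U_++\dim U_-)\le\tau\|H\|_F^2.
\]
Substituting into (\ref{eq:john}) gives $\Tr q\le\tau$.
\end{IEEEproof}

\subsection{Estimation via Tyler's Equation on Kernels}

Tyler's equation reads $\Sigma=M(\Sigma)$, where
\[
M(\Sigma)=\frac KN\sum_{i=1}^N\frac{x_ix_i^T}{x_i^T\Sigma^{-1}x_i}.
\]
For $N<K$ the right side is singular, so the equation cannot hold even approximately in all directions. We ask only that it hold on average over each kernel. For a kernel $U$ with basis matrix $B$, let $\Pi_U(\Sigma)=B(B^T\Sigma B)^{-1}B^T$, and define the residual
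\[
R(\Sigma)=\sup_{U\text{ a kernel}}\frac{\left|\Tr\left(\Pi_U(\Sigma)(M(\Sigma)-\Sigma)\right)\right|}{\dim U}.
\]
It is invariant under scaling of $\Sigma$ and under changes of coordinates. Without structure every line is a kernel, and $R(\Sigma)=0$ is exactly Tyler's equation. With structure there are far fewer kernels.

\begin{lem}\label{lem:net}
Let $0<\eta\le1$. A family of kernels of dimension $r$ whose projectors are at mutual Frobenius distance at least $\eta$ has at most $(CK^4/\eta)^{2\tau r}$ members.
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Let $0<\delta\le1/2$ and $N\ge C\tau\log(K/\delta)$. Under model (\ref{eq:model}), with probability at least $1-\delta$, every $\hat\Sigma\in\cL_{++}$ with $R(\hat\Sigma)\le\inf_{\cL_{++}}R+\sqrt{\tau/N}$ satisfies
\[
d(\hat\Sigma,\Sigma_0)\le C\sqrt{\frac{\tau\log(K/\delta)}N}.
\]
\end{thm}
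\begin{IEEEproof}
Take $\Sigma_0=I$, $\theta=e^{-18}$, and $\gamma^2=C_1\tau\log(K/\delta)/N$ with $C_1$ large. The constant $C$ is chosen afterwards, so that $\gamma\le\theta/40$. Put $u_i=g_i/\|g_i\|$ and, for a kernel $U$ of dimension $r$, $y_{U,i}=K\|P_Uu_i\|^2/r$.

The variable $y_{U,i}$ is the conditional mean of $\|P_Ug_i\|^2/r$ given $u_i$. By Jensen's inequality its moment generating function is at most that of $\chi^2_r/r$. Chernoff's bound then gives
\[
\Pr\Big(\Big|\frac1N\sum_iy_{U,i}-1\Big|>\gamma\Big)\le2e^{-Nr\gamma^2/8},\qquad\Pr(y_{U,i}\le2\theta)\le(2e\theta)^{r/2}.
\]
So more than $N/4$ of the $y_{U,i}$ are at most $2\theta$ with probability at most $2^N(2e\theta)^{Nr/8}\le e^{-Nr}$. For each $r$ take a maximal family as in Lemma \ref{lem:net}, with $\eta=\theta/K^2$. It has at most $e^{C_2\tau r\log K}$ members. Since $Nr\gamma^2=C_1\tau r\log(K/\delta)$ and $\tau r\ge1$, a union bound excludes both bad events for all these families, except with probability $\delta/2$.

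Next, $\E\|M(I)-I\|_F\le K/\sqrt N\le K^2\gamma$, and changing one sample changes this norm by at most $\sqrt2K/N$. By McDiarmid's inequality, $\|M(I)-I\|_F\le2K^2\gamma$ except with probability $e^{-NK^2\gamma^2}\le\delta/2$. Replacing a kernel by the nearest member of its family changes each $y_{U,i}$ by at most $K\eta\le\theta$, and their mean by at most $\eta\|M(I)-I\|_F\le\gamma$. Hence, with probability at least $1-\delta$,
\begin{equation}
R(I)\le2\gamma,\qquad\#\{i:y_{U,i}\le\theta\}\le N/4\ \text{ for every kernel }U.\label{eq:good}
\end{equation}

Assume (\ref{eq:good}), so that $R(\hat\Sigma)\le3\gamma$. Write $d=d(\hat\Sigma,I)$ and scale $\hat\Sigma$ so that its extreme eigenvalues are $1$ and $e^{-d}$. Their eigenspaces $U$ and $U'$ are kernels, with $\Pi_U(\hat\Sigma)=P_U$ and $\Pi_{U'}(\hat\Sigma)=e^dP_{U'}$. The weights $w_i=1/(u_i^T\hat\Sigma^{-1}u_i)$ lie in $[e^{-d},1]$. The means of $w_iy_{U,i}$ and of $e^dw_iy_{U',i}$ are within $3\gamma$ of one, and those of $y_{U,i}$ and $y_{U',i}$ are within $2\gamma$ of one. Thus
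\[
\frac1N\sum_i\left[(1-w_i)y_{U,i}+(e^dw_i-1)y_{U',i}\right]\le10\gamma.
\]
Both coefficients in the bracket are nonnegative, and their sum is $w_i(e^d-1)\ge1-e^{-d}$. By (\ref{eq:good}), $y_{U,i}$ and $y_{U',i}$ both exceed $\theta$ for at least half of the indices. So $1-e^{-d}\le20\gamma/\theta\le1/2$, and $d\le40\gamma/\theta$.
\end{IEEEproof}

\section{Algorithms}

Evaluating $R$ requires a search over all kernels. Algorithm \ref{alg} avoids it. Each iteration projects Tyler's update onto the structure and shrinks the result towards the current iterate. The projection is the scoring step of Anderson \cite{anderson}, and improving a preconditioner with fresh samples follows \cite{klsu}. An iteration consists of a matrix square root, a norm, and a linear least squares problem, so its cost is polynomial in $K$ and linear in the batch size.

\begin{algorithm}[H]
\begin{enumerate}
\item Set $\Sigma^{(0)}=T$, an arbitrary member of $\cL_{++}$.
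\item For $t=1,\dots,J$, write $\Sigma=\Sigma^{(t-1)}$, take $n_t$ unused samples, and put $u_i=\Sigma^{-1/2}x_i/\|\Sigma^{-1/2}x_i\|$. Let $Z$ be the Frobenius-orthogonal projection of $\hat S=\frac1{n_t}\sum_iu_iu_i^T$ onto $\Sigma^{-1/2}\cL\Sigma^{-1/2}$, and set
\[
\Sigma^{(t)}=\Sigma+\frac h{\|Z\|}\Sigma^{1/2}Z\Sigma^{1/2}.
\]
\end{enumerate}
\caption{\label{alg}Projected Tyler iteration with step size $h\in(0,1)$}
\end{algorithm}

Since $\Tr Z=1$ and $h<1$, the iterates are well defined and stay in $\cL_{++}$. To study one iteration, change coordinates so that $\Sigma=I$, and let $\cP$ be the orthogonal projection onto $\cL$. Let $A\in\cL_{++}$ be the true scatter matrix in these coordinates, scaled to trace one, and put
\[
a=\|A\|,\qquad\zeta=1-\lambda_K(A)/a,\qquad D=\|A-I/K\|_F,\qquad S=\E\,u_iu_i^T.
\]
Note that $\|A-I/K\|\le a\zeta\le\sqrt2D$ and $D\le1$. Finally let $\omega=\min\{\nu\ell,\nu+\ell^3\}$. The next two lemmas bound the bias and the noise of an iteration.

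\begin{lem}\label{lem:bias}
We have $\langle A,S-I/K\rangle\ge D^2/3$. Moreover $S-I/K=\mu(A-I/K)+F$ with $\mu\in[1/3,2]$ and $\|F\|_F\le128a\zeta D$.
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{lem}\label{lem:noise}
If the batch size is $n\ge\nu\ell^2$, then $\E\|\cP(\hat S-S)\|\le Ca\sqrt{\omega/n}$.
\end{lem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{thm}\label{thm:alg}
There are absolute constants $h,\beta\in(0,1)$ and $C$ with the following property. Under model (\ref{eq:model}), if $d(T,\Sigma_0)\le\log\kappa$ and all $n_t\ge C\nu\ell^2$, then
\begin{equation}
\E\,d(\Sigma^{(J)},\Sigma_0)\le\beta^J\kappa^C+C\sum_{t=1}^J\beta^{J-t}\sqrt{\omega/n_t}.\label{eq:alg}
\end{equation}
In particular, given $\kappa$ and $0<\epsilon\le1/2$, expected error at most $\epsilon$ is reached with $O(\log(\kappa/\epsilon))$ iterations and $O(\omega/\epsilon^2+\nu\ell^2\log(\kappa/\epsilon))$ samples.
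\end{thm}
\begin{IEEEproof}
When a few eigenvalues of $A$ dominate, the bias $F$ is not small, so we track a second quantity besides $d=d(\Sigma,\Sigma_0)$. Let $\Phi\in[0,d]$ be the logarithm of the ratio of the arithmetic to the geometric mean of the eigenvalues of $\Sigma^{-1}\Sigma_0$. Put $\Psi=d+C_0\Phi$ with $C_0=2175$. Primes denote values after the iteration, and $\xi=\|\cP(\hat S-S)\|/a$. Note that $\zeta=1-e^{-d}$.

Since $\|Z\|\ge1/K$, the new iterate is a multiple of $I+Y$, where
\[
Y=\eta(Z-I/K),\qquad\frac h{2\|Z\|}\le\eta=\frac h{\|Z\|+h/K}\le\frac h{\|Z\|}.
\]
Thus $\Tr Y=0$ and $\|Y\|\le2h$. As $A,I\in\cL$, Lemma \ref{lem:bias} gives $\|Z-I/K\|\le a(130\zeta+\xi)$. It also gives $\|\cP S\|\ge a/3-128aD$ and $\|\cP S\|\ge\langle A,S\rangle\ge aD^2/3$, so $\|\cP S\|\ge2c_1a$ for some $c_1\le1$.

Suppose first that $\xi\le c_1$. Then $c_1a\le\|Z\|\le132a$, so $s=\eta a$ lies in $[h/264,h/c_1]$. Take $h\le c_1/8$. The matrix $Y_0=\eta\mu(A-I/K)$ commutes with $A$ and has norm at most $1/4$. The function $x\mapsto x/(1+\eta\mu(x-1/K))$ is increasing for $x>0$, hence
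\[
d(I+Y_0,A)=d-\log\frac{1+\eta\mu(a-1/K)}{1+\eta\mu(\lambda_K(A)-1/K)}\le d-\frac{s\zeta}4.
\]
Also $d(I+Y,I+Y_0)\le4\|Y-Y_0\|\le4\eta(128a\zeta D+a\xi)$. With $a\zeta\le\sqrt2D$ this yields
\begin{equation}
d'\le d-s\zeta/4+725\eta D^2+4s\xi.\label{eq:dstep}
\end{equation}
Next, $(I+Y)^{-1}\preceq I-Y+2Y^2$ and $\log\det(I+Y)\le\Tr Y=0$. By Lemma \ref{lem:bias},
\begin{equation}
\Phi'-\Phi=\log\Tr\left(A(I+Y)^{-1}\right)+\frac1K\log\det(I+Y)\le-\frac{\eta D^2}3+s\xi+2s^2(130\zeta+\xi)^2.\label{eq:phistep}
\end{equation}
The terms in $D^2$ cancel when $C_0$ times (\ref{eq:phistep}) is added to (\ref{eq:dstep}). For a small enough absolute $h$, the contribution of the last term of (\ref{eq:phistep}) is at most $s\zeta/8+\xi$. We obtain, with $c_2\le1$,
\begin{equation}
\Psi'\le\Psi-c_2\zeta+C_3\min\{1,\xi\}.\label{eq:psi}
\end{equation}
If instead $\xi>c_1$, then $\|Y\|\le2h$ gives $\Psi'\le\Psi+C$. So (\ref{eq:psi}) always holds after enlarging $C_3$.

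Put $\Lambda=e^\Psi-1$. Since $d\ge\Psi/(1+C_0)$, concavity gives $e^\Psi\zeta\ge\Lambda/(1+C_0)$. Exponentiating (\ref{eq:psi}) gives $e^{\Psi'}\le e^\Psi(1-c_2\zeta/2+C_4\xi)$, that is,
\[
\Lambda'\le(1-2c_3)\Lambda+C_4(\Lambda+1)\xi.
\]
By Lemma \ref{lem:noise}, the mean of $\xi$ given the earlier batches is at most $C\sqrt{\omega/n_t}$. This is at most $c_3/C_4$ when the constant in the condition on $n_t$ is large. Hence $\E\Lambda'\le(1-c_3)\E\Lambda+C\sqrt{\omega/n_t}$. As $d\le\Lambda$ and initially $\Lambda\le\kappa^{1+C_0}$, (\ref{eq:alg}) follows with $\beta=1-c_3$.

For the last assertion take $J=\lceil C_5\log(\kappa/\epsilon)\rceil$ and $n_t=\lceil C_5(\nu\ell^2+\beta^{J-t}\omega/\epsilon^2)\rceil$ with $C_5$ large, and sum the geometric series.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(iii)]
By Theorem \ref{thm:upper}, $\lceil C\tau\ell\rceil$ samples give $T\in\cL_{++}$ with $d(T,\Sigma_0)\le1$, except with probability $1/8$. Run Algorithm \ref{alg} from $T$ on further samples, with $\kappa=e$ and expected error $\epsilon/8$. By Markov's inequality the total failure probability is at most $1/4$. The number of samples is $O((\nu+\ell^3)/\epsilon^2+\nu\ell^2\log(1/\epsilon))$. It remains to use $\ell^2\log(1/\epsilon)\le\ell^2\log\ell+\epsilon^{-2}$ and $\nu\le\tau+1$.
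\end{IEEEproof}

\section{Examples}

By Lemma \ref{lem:regular}, it suffices to examine the smallest eigenvalue of generic members of $\cL$. Also, $\tau$ cannot increase when $\cL$ is replaced by a smaller structure.

\begin{example}[Repeated blocks]\label{ex:block}
Let $\cL$ consist of the matrices $\bigoplus_jA_j\otimes I_{r_j}$, with $A_j$ symmetric of size $k_j$. The generic eigenspaces are $u\otimes\R^{r_j}$, with $p=k_j$. Hence $\tau=\max_jk_j/r_j$. In particular $\tau=K$ without structure.
\end{example}

\begin{example}[Toeplitz]
Here $\tau=\lceil K/2\rceil$. Symmetric Toeplitz matrices commute with the reversal of coordinates, so they split into blocks of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$, which gives the upper bound. The all-ones vector $\mathbf 1$ spans the null space of the Toeplitz matrix $I-\mathbf 1\mathbf 1^T/K$. If $A$ has first row $(t_0,\dots,t_{K-1})$, the consecutive differences of $A\mathbf 1$ are $t_j-t_{K-j}$. These can be prescribed for $1\le j<K/2$, and $t_0$ fixes the first entry, which gives the lower bound. Thus relative accuracy requires order $K/\epsilon^2$ samples in the worst case, although the structure has only $K$ parameters.
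\end{example}

\begin{example}[Banded Toeplitz]
Let $\cL$ be spanned by $I,T_1,\dots,T_b$, where $T_k$ has ones on the two $k$th off-diagonals and $1\le b\le K/2$. Then $\tau=b$, whatever the value of $K$. Indeed, a proper kernel has $p\le\dim\cL-1=b$, and the kernel $\R^K$ gives $(b+1)/K\le b$. The vector $u_j=\sin(\pi j/(K+1))$ spans the top eigenspace of $T_1$. For $2\le k\le b$, the first $b$ entries of $T_ku-2\cos(\pi k/(K+1))u$ are $(u_{k-1},\dots,u_1,0,\dots,0)$. Together with $u$ these are $b$ independent vectors.
\end{example}

\begin{example}[Kronecker sums]
Let $\cL=\{A\otimes I_m+I_k\otimes B\}$ with $A,B$ symmetric, so that $K=km$. The generic eigenvector is $u\otimes v$, and $\cL$ maps it onto $\R^k\otimes v+u\otimes\R^m$. Hence $\tau=k+m-1$.
\end{example}

\begin{example}[Zero patterns]
Let the off-diagonal entries vanish outside the edges of a graph whose largest connected component has $k$ vertices. Example \ref{ex:block} gives $\tau\le k$. The Laplacian of that component, extended by the identity, has the indicator of the component as its only null direction, and diagonal matrices alone give $p\ge k$. So $\tau=k$, in agreement with the Gaussian existence threshold of \cite{drton}.
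\end{example}

\section{Conclusion}

For every linear structure, the number $\tau$ determines the existence threshold of Tyler's estimator within a factor of two. It also determines the worst-case sample complexity of shape estimation in small relative error within a factor $O(\log K)$, and within a constant when $\tau$ and $\epsilon^{-2}$ are at least $\log^3(eK)$. Three questions remain open: whether $N>\lceil\tau\rceil/(1+\alpha_0)$ always suffices for existence, whether the minimizer of (\ref{eq:loss}) attains the optimal rate, and whether a polynomial-time method can avoid the factor $\log\kappa$ in its sample size.

\section{Appendix}

Write $\det(zI-H)=\sum_kb_k(H)z^k$ and $Q_r(H)=\sum_{k\ge r}b_k(H)H^{k-r}$. If $H$ is symmetric and its null space $U$ has dimension $r$, diagonalizing $H$ shows that
\begin{equation}
Q_r(H)=b_r(H)P_U,\qquad b_r(H)\ne0.\label{eq:Q}
\end{equation}
The entries of $Q_r$ and the function $b_r$ are polynomials in $H$ of degree at most $K$.

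\subsection{Proof for Lemma \ref{lem:regular}}

Factor $\det(zI-H)=\prod_j\chi_j(z,H)^{r_j}$ into distinct irreducible real polynomials on $\R\times\cL$, each monic in $z$. The discriminant of $\prod_j\chi_j$ in $z$ is a nonzero polynomial. Let $\mathcal G\subseteq\cL$ be the open dense set where it does not vanish. For $H\in\mathcal G$, each eigenvalue is a simple root of exactly one $\chi_j$ and has multiplicity $r_j$, and this assignment is locally constant.

Let $\tau_0\le\tau$ be the maximum of $p(U)/\dim U$ over the eigenspaces $U$ of $\lambda_K(H)$, $H\in\mathcal G$. Rank is lower semicontinuous, so the maximum is attained on an open set, on which we may take $r=\dim U$ constant. We have $r<K$ because $\dim\cL\ge2$. It remains to prove $\tau\le\tau_0$.

Call $j$ \emph{active} if $\lambda_K(H)$ is a root of $\chi_j(\cdot,H)$ for some $H\in\mathcal G$, and hence on an open set. We claim that for active $j$ and all $H\in\mathcal G$, the eigenspace $U'$ of any root of $\chi_j(\cdot,H)$ satisfies
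\begin{equation}
p(U')\le\tau_0r_j.\label{eq:allroots}
\end{equation}
Let $f(z,H)$ be any minor of order $\lfloor\tau_0r_j\rfloor+1$ of the linear map $A\mapsto AQ_{r_j}(H-zI)$ on $\cL$. By (\ref{eq:Q}), $f$ and $\chi_j$ share the root $z=\lambda_K(H)$ on an open set of $H$. If $\chi_j$ did not divide $f$, some polynomial combination of the two would be a nonzero polynomial in $H$ alone, and it would vanish on that open set. So $\chi_j$ divides every such minor, and (\ref{eq:Q}) gives (\ref{eq:allroots}).

Let $\chi$ be the product of $\chi_j^{r_j}$ over the active $j$. Its roots are eigenvalues of $H$, and by density $\lambda_K(H)$ is among them for every $H\in\cL$. Now let $U=\ker\Sigma$ be any kernel, with $0\preceq\Sigma\in\cL$. Let $k\le\dim U$ be the multiplicity of zero as a root of $\chi(\cdot,\Sigma)$. Take $H_n\in\mathcal G$ tending to $\Sigma$. Let $\pi_n(z)\to z^k$ be the monic factor of $\chi(z,H_n)$ formed by the $k$ roots that tend to zero, and let $U_n$ be the sum of their eigenspaces. Since $p$ is subadditive, (\ref{eq:allroots}) gives $p(U_n)\le\tau_0k$. Along a subsequence, $\cL_{U_n}$ converges to a subspace $\mathcal Z\subseteq\cL$ of codimension at most $\tau_0k$.

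Let $A\in\cL_{U_n}$, and let $\lambda$ be a root of $\pi_n$ belonging to $\chi_j$. Then $\lambda$ is an eigenvalue of $H_n+tA$. For small $t$ it cannot be a root of any other factor, so $\chi_j(\lambda,H_n+tA)=0$ for small $t$, and hence for all $t$. Thus $\pi_n$ divides $\chi(\cdot,H_n+tA)$ for all $t$. In the limit, $z^k$ divides $\chi(z,\Sigma+tA)$ for all $A\in\mathcal Z$ and all $t$. The remaining roots are positive for small $|t|$, so $\Sigma\pm tA\succeq0$. For $u\in U$ this forces $u^TAu=0$ and then $Au=0$. Hence $\mathcal Z\subseteq\cL_U$, and $p(U)\le\tau_0k\le\tau_0\dim U$.

\subsection{Proof for Lemma \ref{lem:net}}

The family is finite by compactness, and we may assume it is nonempty. Let $k=\lfloor\tau r\rfloor+1\le2\tau r$, and draw independent standard Gaussian elements $A_1,\dots,A_k$ of $\cL$. Let $U$ be in the family, so that $p=p(U)<k$. Almost surely $A_1,\dots,A_p$ span a complement of $\cL_U$. Given them, the projection of $A_k$ onto $\cL_U$ along this complement is a nondegenerate Gaussian element of $\cL_U$. Some member of $\cL_U$ has null space exactly $U$, so almost every member does. We can therefore fix the $A_j$ so that every $U$ in the family is the null space of $A(z)=\sum_jz_jA_j$ for some $z=z_U\in\R^k$.

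Consider the polynomials $b_r(A(z))$ and $[Q_r(A(z))]_{ij}-(l\eta/K)\,b_r(A(z))$, for all $i,j$ and all integers $|l|\le\lceil K/\eta\rceil$. Their number $m$ satisfies $k\le m\le6K^3/\eta$. If they have the same signs at $z_U$ and $z_{U'}$, then by (\ref{eq:Q}) the entries of $P_U$ and $P_{U'}$ differ by less than $\eta/K$, so $U=U'$. By Warren's theorem in the form of \cite[Prop.~5.5]{alon}, $m\ge k$ real polynomials of degree at most $K$ in $k$ variables take at most $(8eKm/k)^k$ sign patterns in $\{-,0,+\}^m$. The bound follows.

\subsection{Proof for Lemma \ref{lem:bias}}

The statement is invariant under rotations, so let $A=\operatorname{diag}(a_1,\dots,a_K)$, and put $b=\min_ia_i$ and $f(z)=\prod_k(1+2za_k)^{-1/2}$. Then $S$ is diagonal. The identity $1/x=\int_0^\infty e^{-zx}dz$ gives the known formula \cite{dtv} $S_{ii}=\int_0^\infty a_i(1+2za_i)^{-1}f(z)\,dz$. Hence, for $i\ne j$,
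\[
S_{ii}-S_{jj}=\mu_{ij}(a_i-a_j),\qquad\mu_{ij}=\int_0^\infty\frac{f(z)\,dz}{(1+2za_i)(1+2za_j)}\ge\frac1{1+2a_i+2a_j}\ge\frac13,
\]
where we used $1+x\le e^x$. Vectors $v,w$ with zero sum satisfy $v^Tw=\frac1K\sum_{i<j}(v_i-v_j)(w_i-w_j)$. This proves the first assertion. It also shows that $\|F\|_F\le D\max_{i\ne j}|\mu_{ij}-\mu|$ for any choice of $\mu$. There are three cases.

If $\zeta\le1/2$, then $b\ge1/(2K)$, and we take $\mu=\mu_{12}$. All $\mu_{ij}$ lie between $\int f(z)(1+2za)^{-2}dz$ and $\int f(z)(1+2zb)^{-2}dz$. Since $f(z)\le(1+2zb)^{-K/2}$, the larger integral is at most $1/(b(K+2))\le2$, and the two differ by at most
\[
4(a-b)\int_0^\infty z(1+2zb)^{-K/2-3}dz=\frac{4a\zeta}{b^2(K+2)(K+4)}\le16a\zeta.
\]

If $\zeta>1/2$ and $a\le1/4$, take $\mu=1$. Concavity of the logarithm gives $f(z)\le(1+2za)^{-1/(2a)}$. So $1/(1+4a)\le\mu_{ij}\le1/(1-2a)$, and $|\mu_{ij}-1|\le4a\le8a\zeta$.

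If $\zeta>1/2$ and $a>1/4$, take $\mu=1$. Then $\|F\|_F=\|S-A\|_F\le\sqrt2$, while $a\zeta D\ge(a\zeta)^2/\sqrt2\ge\sqrt2/128$.

\subsection{Proof for Lemma \ref{lem:noise}}

We use three published inequalities.

(a) A centered jointly Gaussian $k\times m$ matrix $\Gamma$, with $v=\max\{\|\E\Gamma\Gamma^T\|,\|\E\Gamma^T\Gamma\|\}$, satisfies $\Pr(\|\Gamma\|\ge t)\le(k+m)e^{-t^2/(2v)}$ \cite[Thm.~4.1.1]{tropp15}.

(b) A centered jointly Gaussian symmetric $K\times K$ matrix $G$ satisfies $\E\|G\|\le C\|\E G^2\|^{1/2}+C\|\operatorname{Cov}(G)\|^{1/2}\ell^{3/2}$, where $\operatorname{Cov}(G)$ is the covariance matrix of its entries \cite{bbvh}.

(c) Independent positive semidefinite $m\times m$ random matrices satisfy $\E\|\sum_iW_i\|\le2\|\sum_i\E W_i\|+C\log(em)\,\E\max_i\|W_i\|$ \cite[Thm.~5.1]{tropp16}.

Let $E_1,\dots,E_m$ be an orthonormal basis of $\cL$, and let $G$ be their combination with independent standard Gaussian coefficients. Then $\|\operatorname{Cov}(G)\|=1$, and $\|\E G^2\|\le\tau$ by Theorem \ref{thm:var}. So (a) and (b) give $\E\|G\|\le C\sqrt\omega$.

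Put $y_i=A^{1/2}g_i$, so that $u_i=y_i/\|y_i\|$, and let $\varepsilon_i$ be independent random signs. By symmetrization,
\[
n\,\E\|\cP(\hat S-S)\|\le2\,\E\Big\|\sum_i\varepsilon_i\frac{\cP(y_iy_i^T)}{\|y_i\|^2}\Big\|.
\]
Chernoff's bound gives $\Pr(\|y_i\|^2<1/2)\le e^{-1/(16\|A\|_F^2)}\le e^{-1/(16a)}\le Ca^2$. Each summand has Frobenius norm at most one, so the terms with $\|y_i\|^2<1/2$ contribute at most $Ca\sqrt n$. By the contraction principle, the others contribute at most a constant times
\[
\E\Big\|\sum_i\varepsilon_i\cP(y_iy_i^T)\Big\|\le a\sqrt n+\E\Big\|\sum_i\cP(y_iy_i^T-y_i'y_i'^T)\Big\|=a\sqrt n+\E\Big\|\sum_i\cP(y_iy_i'^T+y_i'y_i^T)\Big\|.
\]
Here the $y_i'$ are independent copies of the $y_i$. The inequality uses $\cP A=A$ and Jensen's inequality. The equality uses that $(y_i\pm y_i')/\sqrt2$ are again two independent copies.

Given the $y_i$, the last sum is a centered Gaussian element of $\cL$. Its inner product with $H\in\cL$ has variance at most $4a\sum_i\|Hy_i\|^2\le4aB\|H\|_F^2$, where
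\[
B=\Big\|\sum_i\Gamma_i^T\Gamma_i\Big\|,\qquad\Gamma_i=[E_1y_i,\dots,E_my_i].
\]
Its covariance is thus dominated by that of $2\sqrt{aB}\,G$, so its conditional expected norm is at most $C\sqrt{aB\omega}$.

Finally, $\E\Gamma_i^T\Gamma_i\preceq aI$, and $\E\Gamma_i\Gamma_i^T=\sum_jE_jAE_j\preceq a\tau I$ by Theorem \ref{thm:var}. As $m\le K^2$, (a) gives $\E\max_i\|\Gamma_i\|^2\le Ca\nu\log(Kn)$. By (c), $\E B\le2an+Ca\nu\ell\log(Kn)$, which is at most $Can$ because $n\ge\nu\ell^2$ and $\nu\le K$. Altogether $n\,\E\|\cP(\hat S-S)\|\le Ca\sqrt{n\omega}$, as claimed.

\end{document}
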